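# Mathematical Programs with Vanishing Constraints: A Short Proof That Limits of a Regularization Method Are M-Stationary under MPVC-CPLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoheisel, Kanzow, and Schwartz proposed a regularization method for mathematical programs with vanishing constraints (MPVCs) with continuously differentiable data. They proved that, as the regularization parameter tends to zero, any limit of KKT points of the regularized problems is M-stationary, provided that it satisfies the constraint qualification MPVC-CPLD. We give a short, self-contained proof of this theorem under the same assumptions. The proof examines a single, sufficiently late iterate, so it needs no bound on the multipliers, no subsequences, and no limits of multipliers. It also yields their S-stationarity theorem, which additionally assumes asymptotic weak nondegeneracy.

**Key Words:** Vanishing constraints, Regularization method, M-stationarity, Constant positive-linear dependence.

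## 1 Introduction

Given continuously differentiable functions $f,g_i,h_i,G_i,H_i:\mathbb R^n\to\mathbb R$, the problem

$$\begin{array}{lll}\min & f(x)&\\ \text{s.t.} & g_i(x)\le 0 & (i=1,\dots,m),\\ & h_i(x)=0 & (i=1,\dots,p),\\ & H_i(x)\ge 0,\quad G_i(x)H_i(x)\le 0 & (i=1,\dots,l)\end{array}\tag{1}$$

is known as a *mathematical program with vanishing constraints* (MPVC). The model is due to Achtziger and Kanzow [1] and has applications in topology design. Hoheisel, Kanzow, and Schwartz [5] approximate it by nonlinear programs NLP($t$), $t>0$, adapting a scheme for complementarity constraints from [6]. Their main result [5, Theorem 4.1] says that a limit of KKT points of NLP($t_k$), $t_k\downarrow0$, is M-stationary if it satisfies MPVC-CPLD.

The proof in [5] follows a sequence of multipliers. At every iterate, the multipliers are transformed and then reduced by a Carathéodory-type lemma from [13]. Their boundedness is shown by contradiction, using a normalized subsequence. A second subsequence provides a limit, which is transformed again, and a second contradiction gives M-stationarity.

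The related proofs known to us also work with sequences of multipliers. The prototype is the theorem of Qi and Wei [11] that limits of approximate KKT points of a standard nonlinear program are KKT points under CPLD. The theory of sequential optimality conditions [2, 10, 12] obtains M-stationarity under regularity conditions weaker than CPLD. To recover a CPLD theorem from it, however, one must still prove that CPLD implies such a condition, and the work on multipliers moves there; see [14, Section 2.4] for a recent instance. Xu and Ye [15, Theorem 3.1] use the same pattern of reduction and normalization for minimizers of disjunctive programs, which include MPVCs. Lämmel and Shikhman [8, Theorem 3.1] treat a disjunctive version of [6] under a linear independence assumption, which makes the multipliers converge.

Here we dispense with the sequence of multipliers. We fix one iterate $x$ close to the limit $x^*$ and write $-\nabla f(x)$ as a nonnegative combination of linearly independent constraint gradients. Then:

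- with $\nabla f$, these gradients are positive-linearly dependent at $x^*$, by continuity;
- without $\nabla f$, they are positive-linearly independent at $x^*$, by MPVC-CPLD.

Hence they also represent $-\nabla f(x^*)$ with nonnegative coefficients. Since at most one gradient comes from each pair $(G_i,H_i)$, this gives M-stationarity.

The tools are classical, and our contribution is their arrangement into a one-point proof. They are Carathéodory's lemma, the stability of positive-linear independence, and the passage from Fritz John to KKT multipliers as in [9]. Stability is already combined with MPVC-CPLD in the proof of [5, Theorem 4.9], without $\nabla f$ and for the purpose of verifying CPLD for NLP($t$). Our Lemma 3.1 is the computation behind the first change of multipliers in [5]. Everything we use is proved below, and we keep the constraints $g_i,h_i$, which the proof in [5] omits for brevity.

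Section 2 collects the definitions and elementary tools. Section 3 describes the regularized problems and their KKT points. The convergence theorems are proved in Section 4, and Section 5 contains some closing comments.

As to notation, $\operatorname{cone}$ denotes the set of nonnegative combinations of a finite family of vectors. Families are indexed, so repeated vectors count separately. The empty family is independent in every sense, and its cone is $\{0\}$. By $t_k\downarrow0$ we mean $t_k>0$ and $t_k\to0$.

## 2 Preliminaries

### 2.1 Positive-Linear Dependence

A finite family $(a_j)$ in $\mathbb R^n$ is *positive-linearly dependent* if $\sum_j y_ja_j=0$ for some $y\ge0$, $y\ne0$, and *positive-linearly independent* otherwise. We need two standard facts, the second of which is Carathéodory's lemma.

**Lemma 2.1** *Let $(a_j)$ be a finite family in $\mathbb R^n$.*

*(a) If $(a_j)$ is positive-linearly independent, so is every family $(b_j)$ sufficiently close to it.*

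*(b) Every $v\in\operatorname{cone}(a_j)$ lies in the cone of a linearly independent subfamily.*

**Proof.** (a) On the simplex $\{y\ge0\mid\sum_j y_j=1\}$, the function $\|\sum_j y_ja_j\|$ has a minimum $\delta>0$. If $\|b_j-a_j\|<\delta$ for all $j$, then $\sum_j y_jb_j\neq0$ on this simplex.

(b) Write $v=\sum_{j\in J}y_ja_j$ with $y\ge0$ and $J$ minimal. Suppose that $\sum_{j\in J}z_ja_j=0$ with $z\ne0$, where we may assume that some $z_j>0$. For $s:=\min\{y_j/z_j\mid z_j>0\}$, the coefficients $y-sz$ are nonnegative, represent $v$, and include a zero. This contradicts minimality. $\square$

### 2.2 Stationary Points and MPVC-CPLD

Let $x^*$ be feasible for (1), and put $I_g:=\{i\mid g_i(x^*)=0\}$. Partition $\{1,\dots,l\}$ into $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$, where the two subscripts are the signs of $H_i(x^*)$ and $G_i(x^*)$, in this order. The following notions, which go back to [1, 3, 4], are those used in [5].

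**Definition 2.2** The point $x^*$ is *M-stationary* if

$$\nabla f(x^*)+\sum_{i=1}^m\lambda_i\nabla g_i(x^*)+\sum_{i=1}^p\mu_i\nabla h_i(x^*)-\sum_{i=1}^l\eta_i^H\nabla H_i(x^*)+\sum_{i=1}^l\eta_i^G\nabla G_i(x^*)=0$$

for some multipliers such that

- (M1) $\lambda,\eta^G\ge0$ and $\lambda_ig_i(x^*)=0$, $\eta_i^GG_i(x^*)=0$, $\eta_i^HH_i(x^*)=0$ for all $i$;
- (M2) $\eta_i^H\ge0$ for $i\in I_{0-}$;
- (M3) $\eta_i^G\eta_i^H=0$ for $i\in I_{00}$.

It is *S-stationary* if the multipliers can also be chosen with $\eta_i^G=0$ and $\eta_i^H\ge0$ for $i\in I_{00}$.

**Definition 2.3** *MPVC-CPLD* holds at $x^*$ if the following is true for all $I_1\subseteq I_g$, $I_2\subseteq I_{0-}$, $I_3\subseteq I_{+0}\cup I_{00}$, $I_4\subseteq\{1,\dots,p\}$, and $I_5\subseteq I_{0+}\cup I_{00}$. Whenever a nontrivial linear combination of the vectors

$$(\nabla g_i(x))_{i\in I_1},\quad(-\nabla H_i(x))_{i\in I_2},\quad(\nabla G_i(x))_{i\in I_3},\quad(\nabla h_i(x))_{i\in I_4},\quad(\nabla H_i(x))_{i\in I_5}\tag{2}$$

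with nonnegative coefficients in the first three groups vanishes at $x=x^*$, the vectors (2) are linearly dependent for all $x$ near $x^*$.

### 2.3 Admissible Sets

It is convenient to attach signs to the constraint functions, so that all coefficients become nonnegative. Call a set $J$ of functions chosen among $g_i,\pm h_i,G_i,\pm H_i$ *admissible* (at $x^*$) if

- (A1) every member of $J$ vanishes at $x^*$;
- (A2) $+H_i\in J$ only if $G_i(x^*)\ge0$;
- (A3) for each $i$, $J$ contains at most one of $G_i,H_i,-H_i$ and at most one of $h_i,-h_i$.

Members are distinguished by name, even if they coincide as functions. There are finitely many admissible sets, and subsets of admissible sets are admissible. We write $\nabla J(x):=(\nabla c(x))_{c\in J}$. The next lemma translates the two definitions above into this notation.

**Lemma 2.4** *Let $x^*$ be feasible for (1) and let $J$ be admissible.*

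*(a) If $-\nabla f(x^*)\in\operatorname{cone}\nabla J(x^*)$, then $x^*$ is M-stationary.*

*(b) If MPVC-CPLD holds at $x^*$ and $\nabla J(x^*)$ is positive-linearly dependent, then $\nabla J(x)$ is linearly dependent for all $x$ near $x^*$.*

**Proof.** (a) Let $y_c\ge0$ be the coefficient of $\nabla c(x^*)$, with $y_c:=0$ for $c\notin J$. Put $\lambda_i:=y_{g_i}$, $\mu_i:=y_{h_i}-y_{-h_i}$, $\eta^G_i:=y_{G_i}$, and $\eta_i^H:=y_{-H_i}-y_{H_i}$. Then (A1), (A2), (A3) give (M1), (M2), (M3), respectively.

(b) By (A1)–(A3), $\nabla J(x)$ is a family of the form (2) up to signs in the last two groups. The coefficients in these groups are unrestricted, so Definition 2.3 applies. $\square$

## 3 The Relaxation Approach

The method of [5] is built on the function

$$\varphi(a,b):=ab-\tfrac12\min\{a+b,0\}^2=\begin{cases}ab,& a+b\ge0,\\ -\tfrac12(a^2+b^2),& a+b<0\end{cases}$$

from [6]. The first expression shows that $\varphi$ is continuously differentiable. Since $\varphi(a,b)<0$ when $a+b<0$, we have

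$$\varphi(a,b)=0\quad\Longrightarrow\quad a,b\ge0,\quad ab=0,\quad\nabla\varphi(a,b)=(b,a)^T.\tag{3}$$

For $t>0$, put $\Phi_i(x;t):=\varphi(G_i(x),H_i(x)-t)$. The relaxed problem NLP($t$) is

$$\min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad h_i(x)=0,\quad H_i(x)\ge0,\quad\Phi_i(x;t)\le0\quad\text{for all }i.$$

A feasible point $x$ is a *KKT point* of NLP($t$) if

$$-\nabla f(x)=\sum_{i=1}^m\lambda_i\nabla g_i(x)+\sum_{i=1}^p\mu_i\nabla h_i(x)+\sum_{i=1}^lv_i,\qquad v_i:=-\nu_i\nabla H_i(x)+\rho_i\nabla\Phi_i(x;t),\tag{4}$$

where $\lambda,\nu,\rho\ge0$ and the multipliers of inactive inequalities are zero. Each pair $(G_i,H_i)$ contributes at most one gradient to this equation.

**Lemma 3.1** *Let $t>0$, let $x$ be a KKT point of NLP($t$), and let $v_i\neq0$. Then $v_i$ is a positive multiple of $\nabla c_i(x)$, where one of the following holds:*

*(a) $c_i=-H_i$ and $H_i(x)=0$;*

*(b) $c_i=G_i$ and $G_i(x)=0$, $H_i(x)>t$;*

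*(c) $c_i=H_i$ and $G_i(x)>0$, $H_i(x)=t$.*

**Proof.** If $\rho_i=0$, then $\nu_i>0$ and (a) holds. If $\rho_i>0$, then (3) applies to $a:=G_i(x)$ and $b:=H_i(x)-t$. In particular $H_i(x)\ge t>0$, so $\nu_i=0$ and

$$v_i=\rho_i\big(b\nabla G_i(x)+a\nabla H_i(x)\big).$$

As $v_i\ne0$, one of $a,b$ is positive and the other is zero. This gives (b) or (c). $\square$

## 4 Convergence Results

We can now prove the main theorem of [5].

**Theorem 4.1** ([5, Theorem 4.1]) *Suppose that $t_k\downarrow0$, that $x^k$ is a KKT point of NLP($t_k$) for each $k$, and that $x^k\to x^*$. Then $x^*$ is feasible for (1). If MPVC-CPLD holds at $x^*$, then $x^*$ is M-stationary.*

**Proof.** Since $\varphi(a,b)>0$ for $a,b>0$, we have $\min\{G_i(x^k),H_i(x^k)-t_k\}\le0$. Hence $\min\{G_i(x^*),H_i(x^*)\}\le0$. The other constraints, including $H_i\ge0$, also pass to the limit, so $x^*$ is feasible.

Fix one $k$ so large that $x:=x^k$ and $t:=t_k$ have the following properties, for all $i$ and all admissible $J$:

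- (i) Each $g_i$ and $G_i$ that is nonzero at $x^*$ has the same sign at $x$, and $H_i(x)>t$ if $H_i(x^*)>0$.
- (ii) If $(\nabla f(x),\nabla J(x))$ is positive-linearly dependent, so is $(\nabla f(x^*),\nabla J(x^*))$.
- (iii) If $\nabla J(x)$ is linearly independent, then $\nabla J(x^*)$ is positive-linearly independent.

These are finitely many requirements, and each holds for all large $k$: (i) by continuity, and (ii) and (iii) as the contrapositives of Lemmas 2.1(a) and 2.4(b).

Let $J_0$ consist of the functions that appear in (4), namely $g_i$ for $\lambda_i>0$, $\operatorname{sign}(\mu_i)h_i$ for $\mu_i\ne0$, and the function $c_i$ of Lemma 3.1 for $v_i\ne0$. Then $-\nabla f(x)\in\operatorname{cone}\nabla J_0(x)$. The set $J_0$ satisfies (A3) by construction. Each of its members vanishes at $x$, except for members $+H_i$, for which $H_i(x)=t$ and $G_i(x)>0$. So (i) gives (A1) and (A2), and $J_0$ is admissible.

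By Lemma 2.1(b), there is a subset $J\subseteq J_0$ such that

$$-\nabla f(x)\in\operatorname{cone}\nabla J(x)\qquad\text{and}\qquad\nabla J(x)\text{ is linearly independent.}$$

The first property and (ii) provide numbers $\alpha,y_c\ge0$, not all zero, with

$$\alpha\nabla f(x^*)+\sum_{c\in J}y_c\nabla c(x^*)=0.$$

The second property and (iii) force $\alpha>0$. Thus $-\nabla f(x^*)\in\operatorname{cone}\nabla J(x^*)$, and $x^*$ is M-stationary by Lemma 2.4(a). $\square$

The multipliers at $x^*$ involve only functions that already appear at the chosen iterate, with the same signs. This gives the second convergence theorem of [5], which uses the following condition.

**Definition 4.2** In the setting of Theorem 4.1, the sequence $\{x^k\}$ is *asymptotically weakly nondegenerate* if, for all large $k$, no index $i\in I_{00}$ satisfies

$$G_i(x^k)=0,\ H_i(x^k)>t_k\qquad\text{or}\qquad G_i(x^k)>0,\ H_i(x^k)=t_k.$$

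**Theorem 4.3** ([5, Theorem 4.3]) *In the setting of Theorem 4.1, suppose that MPVC-CPLD holds at $x^*$ and that $\{x^k\}$ is asymptotically weakly nondegenerate. Then $x^*$ is S-stationary.*

**Proof.** In the preceding proof, take $k$ so large that cases (b) and (c) of Lemma 3.1 are excluded for all $i\in I_{00}$. For these $i$, the set $J$ contains neither $G_i$ nor $+H_i$. The multipliers from the proof of Lemma 2.4(a) therefore satisfy $\eta_i^G=0$ and $\eta_i^H\ge0$. $\square$

## 5 Final Remarks

Both convergence theorems of [5] have been obtained, under their original assumptions, by inspecting one sufficiently late KKT point. Compactness enters only through the minimum over a simplex in Lemma 2.1(a).

The proof also shows how much of the hypotheses it needs. First, MPVC-CPLD is used only through Lemma 2.4(b), and hence never for a family containing both $\nabla G_i$ and $\nabla H_i$. Weaker MPVC variants of CPLD are studied systematically in [15]. Second, the left-hand side of (4) may be replaced by $-\nabla f(x^k)+r^k$ with $r^k\to0$: one writes $\nabla f(x)-r^k$ for $\nabla f(x)$ throughout, and Lemma 2.1(a) still gives (ii). Feasibility and complementary slackness must remain exact for this argument, because Lemma 3.1 relies on them. For complementarity constraints, allowing errors in these conditions is known to weaken the conclusion [7].
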